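# Undecidability of Global Stability and the Echo State Property for tanh Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an algorithm can tell, from the weights of a recurrent network $x_{t+1}=\tanh(Wx_t+u_t)$, that the network forgets its initial state. We show that none can, in both standard forms of the question. Without input, global asymptotic stability is undecidable for rational matrices $W$ of one fixed size. Earlier undecidability proofs for stability require a piecewise linear activation. With arbitrary input, the echo state property is undecidable for 182 neurons, and so is the presence of exploding gradients. From 46 neurons on, the property cannot be described by any finite formula in polynomials and exponentials. The main tool is an extremal semi-norm, defined as a supremum over all switching sequences. It controls the network uniformly over its nonlinear behavior, and it ignores a distinguished direction exactly when a given Diophantine equation has no solution.

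## 1 Introduction

Recurrent networks are used in forecasting, system identification and control, where they run far longer than they did in training. Such use presupposes that the state is eventually determined by the input and not by the initialization. In reservoir computing this requirement is called the echo state property (Jaeger, 2001), and it underlies the approximation theory of these models (Grigoryeva and Ortega, 2018). Related contraction conditions prevent exploding gradients (Pascanu et al., 2013) and justify truncating the history (Miller and Hardt, 2019).

The property is usually studied in two forms. With zero input, it says that the origin is globally asymptotically stable. In the form used to design reservoirs, it is required for all inputs. In both cases one would like a necessary and sufficient condition on the weights.

For the standard activation $\tanh$, the available conditions do not meet. It is necessary that the spectral radius of $W$ be at most one. It is sufficient that the largest singular value be below one (Jaeger, 2001), possibly after a diagonal rescaling (Buehner and Young, 2006; Yildiz et al., 2012). Blondel et al. (2001) proved that zero-input stability is undecidable when $\tanh$ is replaced by the saturated linear function. To our knowledge, decidability has remained open for $\tanh$ without input, and for every standard activation in the all-input form.

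The smooth case is harder for a specific reason. A saturated linear neuron performs exact arithmetic on an interval, so a network of them can store a Turing machine tape. A $\tanh$ neuron distorts every signal. Stability also concerns all initial states, so a reduction must control every state that encodes no computation.

### 1.1 Challenges and Contributions

There are two main obstacles. Without input, the network must search for a solution by itself and must still be stable when no solution exists. With arbitrary input, the slope of each neuron is chosen independently of the others, so nothing forces the neurons to execute the same instruction.

Our starting point is the analysis of robust average-reward $Q$-learning by Xu, Ganesh and Aggarwal (2025). They represent increments of a nonlinear operator by matrices from a convex family. A supremum over all products from that family then gives a semi-norm that contracts under arbitrary switching and ignores a harmless direction, the constants. We use this construction inside a reduction, and we arrange that *whether the direction is harmless* is undecidable. Our results are as follows.

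- **Undecidability without input.** For some fixed number of neurons, Lyapunov stability and global asymptotic stability of $x_{t+1}=\tanh(Wx_t)$ are undecidable (Theorem 4.3). The weights are rational and there are no biases.

- **Undecidability for all inputs.** The echo state property for all inputs is undecidable for 182 neurons, even when the spectral radius of $W$ is below $1/2$ (Theorem 5.3). The proof uses a three-layer gadget in which independent choices of slopes can never outgrow coordinated ones.

- **No exact criterion and no complete certificate.** For 46 or more neurons, no finite formula in polynomials and exponentials characterizes the all-input property. Every sound certification procedure misses infinitely many networks that have it. Exploding gradients are undecidable for ReLU as well as $\tanh$ (Corollary 5.4).

The gap between necessary and sufficient conditions can therefore be narrowed, but no algorithm can close it.

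## 2 Related Work

Sufficient conditions for the stability of recurrent networks include the norm conditions above and matrix inequalities from absolute stability theory (Barabanov and Prokhorov, 2002). Mayer (2017) treats the critical case in which the largest singular value equals one. Our Lemma 5.1 is an auxiliary version of his result for a general norm. Basterrech (2017) examines the gap between the conditions empirically, and the spectral radius is still used as a heuristic proxy (Abbajee et al., 2026).

The closest negative result is that of Blondel et al. (2001). Kilian and Siegelmann (1996) show that sigmoidal networks are Turing universal from prescribed initial states, which does not constrain the other states. Wang et al. (2022) prove hardness results for worst-case activation patterns in feedforward networks. For polynomial vector fields, Arnold (1976) asked whether stability is decidable, and Ahmadi (2012) proved NP-hardness. Our proof passes through a polynomial map, but we make no priority claim about polynomial systems.

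Blondel and Tsitsiklis (2000) prove that boundedness of all products of two matrices is undecidable. We borrow their idea of turning the value of an automaton into a growth rate. In their setting one choice switches a whole matrix, whereas a network has one free slope per neuron. We also use the device of Turakainen (1969) for making matrices positive; see Rote (2024). Kozyakin (1990) showed that stability of asynchronous linear iterations has no semialgebraic description.

Extremal norms go back to Rota and Strang (1960). Besides Xu et al. (2025), recent uses in reinforcement learning include Chen et al. (2026) and Lee (2026). Our encoding of integers by trigonometric functions follows Richardson (1968), with the constant $\pi$ eliminated in the spirit of Laczkovich (2003). Realizing polynomials by finite differences of an activation is standard (Mhaskar, 1996).

## 3 Setting

A network with $N$ neurons and weight matrix $W$ evolves on $X=[-1,1]^N$ by

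$$x_{t+1}=\tanh(Wx_t+u_t),\tag{1}$$

with $\tanh$ applied coordinatewise. Biases and input weights are absorbed into $u_t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its operator norm, and $\mathbf 1$ for the all-ones vector.

**Definition 3.1.** Let $U\subset\mathbb R^N$ be compact. The matrix $W$ has the *echo state property* (ESP) on $U$ if every sequence $(u_t)_{t\in\mathbb Z}$ in $U$ admits exactly one solution $(x_t)_{t\in\mathbb Z}$ of (1) in $X$. It has the *ESP for all inputs* if this holds for every compact $U$.

At least one solution always exists, by compactness. We will produce a second one from an instability.

**Lemma 3.2.** *If a periodic input has a periodic solution that is not Lyapunov stable, then it has a second solution on $\mathbb Z$.*

Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$. The secant slopes of $\tanh$ lie in $[0,1]$, so two trajectories with the same input satisfy

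$$x_{t+1}-x'_{t+1}=D_tW(x_t-x'_t)\qquad\text{for some }D_t\in\mathcal D.\tag{2}$$

Our reductions start from two known results.

**Theorem 3.3** (Matiyasevich, 1970; Jones, 1982). *There are $k,g\ge1$ such that it is undecidable whether a given $Q\in\mathbb Z[a_1,\dots,a_k]$ of degree at most $g$ has a zero in $\mathbb Z^k$.*

**Theorem 3.4** (Hirvensalo, 2007; Rote, 2024, Theorem 6). *Given $B_0,B_1\in\mathbb Q^{20\times20}$ and $f_0,v_0\in\mathbb Q^{20}$, put $b(w)=f_0^\top B_{w_j}\cdots B_{w_1}v_0$ for each word $w=w_1\cdots w_j$ over $\{0,1\}$. It is undecidable whether $b(w)>0$ for some $w$.*

Theorem 3.4 is emptiness for probabilistic automata, with the cutpoint subtracted from the acceptance vector. Notation introduced in Sections 4 and 5 is local to each section and its appendix.

## 4 Networks without Input

### 4.1 Encoding equations in linear flows

We first replace the search for integers by a search over real parameters of a linear flow.

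**Lemma 4.1.** *Let $\ell=(6g+3)^{k+1}$. From $Q$ one can compute commuting matrices $A_0,\dots,A_k\in\mathbb Q^{\ell\times\ell}$ and vectors $f,v\in\mathbb Q^\ell$ with the following properties. For $\tau\in\mathbb R^{k+1}$, put $A(\tau)=\sum_i\tau_iA_i$ and $F(\tau)=f^\top e^{A(\tau)}v$.*

1. *$\|A(\tau)\|\le|\tau|$, $|f|\le1$ and $|v|\le1/4$.*
2. *$F(\tau)>0$ for some $\tau$ if and only if $Q$ has an integer zero.*

### 4.2 A one-sided extremal semi-norm

The matrices commute, so every product of their exponentials has the form $e^{A(\tau)}$. The supremum over all switching sequences therefore becomes

$$\nu(d)=\sup_{\tau\in\mathbb R^{k+1}}e^{-|\tau|}\max\{0,\;f^\top e^{A(\tau)}d\},\qquad d\in\mathbb R^\ell.\tag{3}$$

**Lemma 4.2.** *The function $\nu$ is subadditive and positively homogeneous, and it has the following properties.*

1. *$\max\{0,f^\top d\}\le\nu(d)\le|d|$.*
2. *$\nu(e^{A(\sigma)}d)\le e^{|\sigma|}\nu(d)$ for all $\sigma$.*
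3. *$\nu(v)=0$ if and only if $Q$ has no integer zero.*

Consider a memory $d$ that decays faster than it is transported by the flows $e^{A(\cdot)}$. By property 2, it contracts in $\nu$ however the flows are switched. If $Q$ has no zero, property 3 says that adding nonnegative multiples of $v$ to the memory costs nothing.

### 4.3 A network that drives itself

Let $x=(y,d)\in\mathbb R^n$, where $d\in\mathbb R^\ell$ and $y=(m,\theta,s,p,q)$. Here $\theta\in\mathbb R^{k+1}$, the other entries of $y$ are scalars, and $n=k+5+\ell$. Define a cubic vector field $H$ by

$$
\begin{aligned}
&H_m=0,\qquad H_\theta=0,\qquad H_s=2m(p^2-q^2),\qquad H_p=-2msp,\qquad H_q=2msq,\\
&H_d=-|y|^2d+mA(\theta)d+mp^2v.
\end{aligned}\tag{4}
$$

With $R(x)=q^2m\,f^\top d/16$, $\beta=1/(2n^3)$ and a small rational $\varepsilon>0$, set

$$\Psi(x)=\big(1-\beta|x|^6\big)\big(1+\varepsilon R(x)\big)\big(x+\varepsilon|x|^2H(x)\big).\tag{5}$$

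The variables $(s,p,q)$ form a clock. Near its separatrix, $p^2$ and $q^2$ emit alternating pulses a long time $T$ apart. A $p$-pulse writes $v$ into the memory, which then moves with velocity $\theta$. The next $q$-pulse reads a value with the sign of $F(T\theta)$, and $R$ turns that value into growth or decay of the whole state. The initial state selects $T$ and $\theta$, and so guesses a solution.

**Theorem 4.3.** *There is an integer $N_0$ and an algorithm that maps each $Q$ in Theorem 3.3 to a matrix $W\in\mathbb Q^{N_0\times N_0}$ with the following properties for $x_{t+1}=\tanh(Wx_t)$.*

- *(a) If $Q$ has no integer zero, the origin is globally asymptotically stable and $W$ has the ESP on $\{0\}$.*
- *(b) If $Q$ has an integer zero, the origin is not Lyapunov stable and the ESP on $\{0\}$ fails.*

*Hence Lyapunov stability, local and global asymptotic stability, and the ESP on $\{0\}$ are undecidable for every $N\ge N_0$.*

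*Proof sketch.* First, two steps of a network reproduce $\Psi$ on the cube up to an error $\eta|x|^7$, for any prescribed $\eta>0$. Second, in case (a) we build a Lyapunov function from $|y|$, $|d|$ and $\nu(md)$. The contraction of $\nu$ pays for any growth caused by $R$, and the damping $\beta|x|^6$ absorbs the remaining errors. Third, in case (b) a suitable periodic orbit of the clock has positive average growth. The amplitude then increases geometrically from arbitrarily small values, so the errors accumulated along the way are summable. ∎

The full proof is in Appendix A. The ESP problem in which the input weights and input range are part of the instance contains this one as a special case.

## 5 Networks with Arbitrary Input

### 5.1 Extremal norms at the critical point

When the input is free, all products of the matrices in (2) matter. Boundedness of these products gives a norm in which the network is nonexpansive. The curvature of $\tanh$ then supplies the forgetting.

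**Lemma 5.1.** *Suppose that every product $D_tW\cdots D_1W$ with $D_i\in\mathcal D$ has $\ell_\infty$ operator norm at most $B$, where $B\ge1$. Then any two trajectories in $X$ with the same input satisfy $\|x_t-x'_t\|_\infty\le9B/\sqrt t$. In particular, $W$ has the ESP for all inputs.*

### 5.2 Making the neurons switch together

Let $P_+,P_-$ be $n\times n$ matrices, let $J=\mathbf 1\mathbf 1^\top$, and put $M_\pm=P_\pm(I+J)$. Take three layers of sizes $n$, $n+2$ and $2n$, joined in a cycle by

$$
\begin{aligned}
L_1x&=(x,\ \mathbf 1^\top x,\ \mathbf 1^\top x),\\
L_2(\tilde x,s_+,s_-)&=(\tilde x+s\mathbf 1,\ \tilde x-s\mathbf 1),\qquad s=s_+-s_-,\\
L_3(p,q)&=P_+p+P_-q.
\end{aligned}\tag{6}
$$

Let $W$ be the resulting block-cyclic matrix of size $4n+2$. The scalar $s$ acts as a shared instruction. Its sign makes one branch nonnegative and the other nonpositive, so keeping both branches only causes cancellation.

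**Lemma 5.2.** *Suppose that all entries of $P_\pm$ lie in $[(1-\eta)c,(1+\eta)c]$, where $c>0$ and $\eta=1/(2n+1)$.*

1. *Each of $M_+,M_-$ equals $D_3L_3D_2L_2D_1L_1$ for some diagonal $0/1$ matrices $D_i$.*
2. *If the products of $M_+,M_-$ are bounded, then so are the products of the matrices $DW$, $D\in\mathcal D$.*

**Theorem 5.3.** *There is an algorithm that maps each instance of Theorem 3.4 to a matrix $W\in\mathbb Q^{182\times182}$, of spectral radius below $1/2$, with the following properties.*

- *(a) If $b(w)\le0$ for all $w$, the products of the matrices $DW$ are bounded and $W$ has the ESP for all inputs.*
- *(b) Otherwise, some periodic input has a periodic solution along which the Jacobian grows exponentially, and the ESP fails.*

*Hence the ESP for all inputs is undecidable for every $N\ge182$.*

*Proof sketch.* We embed the automaton in two positive matrices close to $J/n$. The mean of the state then changes by a positive combination of values $b(w)$. In case (a) the mean cannot increase, so the products are bounded and Lemmas 5.2 and 5.1 apply. In case (b), delimiters isolate one word with $b(w)>0$, and repeating it gives exponential growth. ∎

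The full proof is in Appendix B.

### 5.3 Consequences

**Corollary 5.4.**

1. *(Exploding gradients.) Replace $\tanh$ by a nondecreasing 1-Lipschitz activation whose derivative takes values arbitrarily close to $0$ and to $1$, such as ReLU. For $N\ge182$, it is undecidable whether the maps $x_0\mapsto x_t$ are Lipschitz uniformly over $t$ and the input.*
2. *(No closed form.) For $N\ge46$, the set of real matrices with the ESP for all inputs is not definable by a first-order formula over the reals using arithmetic, order, $\exp$ and arbitrary real constants.*
3. *(No complete certificate.) Suppose that a program accepts only rational matrices with the ESP for all inputs, and may run forever on other matrices. Then it fails to accept infinitely many rational matrices that have the property. The same holds for global asymptotic stability without input.*

Part 2 covers every finite criterion built from eigenvalues, singular values and the feasibility of linear matrix inequalities. Part 3 covers searches over Lyapunov functions of unbounded degree, and proofs in any fixed sound, effectively axiomatized system.

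## 6 Conclusion

We have shown that forgetting in $\tanh$ recurrent networks is undecidable, both without input and for all inputs. In each reduction, an extremal norm or semi-norm controls all the trajectories that encode no computation.

Our stable instances lie on the boundary of stability, so the results say nothing about tests that are allowed a margin. The constant $N_0$ is very large, and we have not determined the smallest undecidable size in either setting. The decidability of global *exponential* stability is not addressed.

## References

- T. J. Abbajee, K. D. Anderson, M. Bhamjee, M. V. Visaya. Error bounds and periodic-point approximation in autonomous echo state networks. arXiv:2611.35155, 2026.
- A. A. Ahmadi. On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields. *ACC*, 2012.
- V. I. Arnold. Problems of present day mathematics, XVII. In *Mathematical Developments Arising from Hilbert Problems*, AMS, 1976.
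- N. E. Barabanov, D. V. Prokhorov. Stability analysis of discrete-time recurrent neural networks. *IEEE Trans. Neural Networks* 13, 2002.
- S. Basterrech. Empirical analysis of the necessary and sufficient conditions of the echo state property. *IJCNN*, 2017.
- V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.* 62, 2001.
- V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters* 41, 2000.
- M. Buehner, P. Young. A tighter bound for the echo state property. *IEEE Trans. Neural Networks* 17, 2006.
- Z. Chen, Z. Chen, N. Si, S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.
- L. Grigoryeva, J.-P. Ortega. Echo state networks are universal. *Neural Networks* 108, 2018.
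- M. Hirvensalo. Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages. *SOFSEM*, 2007.
- H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
- J. P. Jones. Universal Diophantine equation. *J. Symbolic Logic* 47, 1982.
- J. Kilian, H. T. Siegelmann. The dynamic universality of sigmoidal neural networks. *Information and Computation* 128, 1996.
- V. S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. *Automation and Remote Control* 51, 1990.
- M. Laczkovich. The removal of $\pi$ from some undecidable problems involving elementary functions. *Proc. AMS* 131, 2003.
- D. Lee. Switching theory for Q-learning. arXiv:2604.19569, 2026.
- Y. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Doklady* 11, 1970.
- N. M. Mayer. Echo state condition at the critical point. *Entropy* 19, 2017.
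- H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8, 1996.
- J. Miller, M. Hardt. Stable recurrent models. *ICLR*, 2019.
- R. Pascanu, T. Mikolov, Y. Bengio. On the difficulty of training recurrent neural networks. *ICML*, 2013.
- D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.
- G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.
- G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.
- P. Turakainen. Generalized automata and stochastic languages. *Proc. AMS* 21, 1969.
- Z. Wang, G. Prakriya, S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.
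- Y. Xu, S. Ganesh, V. Aggarwal. Efficient Q-learning and actor-critic methods for robust average-reward reinforcement learning. arXiv:2506.07040, 2025.
- I. B. Yildiz, H. Jaeger, S. J. Kiebel. Re-visiting the echo state property. *Neural Networks* 35, 2012.

## A Missing Proofs for Section 4

### A.1 Proof of Lemma 4.1

Let $\hat Q(\tau)=\tau_0^gQ(\tau_1/\tau_0,\dots,\tau_k/\tau_0)$, a polynomial. Let $L(\tau)$ be the maximum of $|\nabla\hat Q|$ on the unit ball around $\tau$. Compute an integer $C_Q$ such that $K(\tau)=C_Q(1+|\tau|^2)^g$ satisfies $K\ge5(1+L^2)$. Put

$$F_0(\tau)=1-(\tau_0-6)^2-\hat Q(\tau)^2-K(\tau)\sum_{i=0}^k(1-\cos\tau_i).$$

If $Q(a)=0$, then $F_0(2\pi(1,a))=1-(2\pi-6)^2>0$.

Conversely, suppose $F_0(\tau)>0$, so that each subtracted term is below one. Write $\tau=2\pi\hat a+e$ with $\hat a\in\mathbb Z^{k+1}$ and $|e_i|\le\pi$. Since $\tau_0\in(5,7)$, we have $\hat a=(1,a)$. Since $1-\cos e_i\ge e_i^2/5$, we have $|e|^2(1+L(\tau)^2)<1$. Therefore

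$$(2\pi)^g|Q(a)|=|\hat Q(2\pi\hat a)|\le|\hat Q(\tau)|+L(\tau)|e|<2,$$

which forces $Q(a)=0$.

Let $\phi(t)$ be the vector of the functions $t^j$, $t^j\cos t$, $t^j\sin t$ for $0\le j\le2g$. It satisfies $\phi'=A\phi$ for an integer matrix $A$, and $\phi(0)$ is an integer vector. Let $A_i$ act as $A$ on the $i$-th factor of the $(k+1)$-fold tensor product, and let $v=\phi(0)^{\otimes(k+1)}$. These matrices commute, and

$$e^{A(\tau)}v=\phi(\tau_0)\otimes\cdots\otimes\phi(\tau_k).$$

Expanding $F_0$ gives an integer vector $f$ with $F_0(\tau)=f^\top e^{A(\tau)}v$. Finally, multiply $f$, $v$ and all the $A_i$ by a small positive rational. This gives property 1 and only rescales $F_0$ and its argument. ∎

### A.2 Proof of Lemma 4.2

The function $\nu$ is a supremum of subadditive, positively homogeneous functions. The lower bound in property 1 is the term $\tau=0$. The upper bound follows from $\|e^{A(\tau)}\|\le e^{|\tau|}$ and $|f|\le1$. Property 2 follows from

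$$e^{A(\tau)}e^{A(\sigma)}=e^{A(\tau+\sigma)}\qquad\text{and}\qquad e^{-|\tau|}\le e^{|\sigma|}e^{-|\tau+\sigma|}.$$

Property 3 is Lemma 4.1. ∎

Subadditivity and property 1 also show that $\nu$ is 1-Lipschitz.

### A.3 Proof of Theorem 4.3

#### A.3.1 Construction of the network

In this subsection and the next, $C$ denotes constants that depend only on $n$. The numbers $\varepsilon$ and $\eta$ are positive rationals, chosen small in terms of $n$ alone.

The map $\Psi$ is an odd polynomial map. Its coefficients are rational and bounded in terms of $n$. On $[-1,1]^n$ we have $\beta|x|^6\le1/2$ and

$$\|\Psi(x)\|_\infty\le\|x\|_\infty\big(1-\beta\|x\|_\infty^6\big)+C\varepsilon\le1-\beta+C\varepsilon\le1-\beta/2.$$

By Lemma C.1, we can compute rational matrices $W_1,W_2$, of size depending only on $n$, such that $\Phi(x)=\tanh(W_2\tanh(W_1x))$ satisfies

$$|\Phi(x)-\Psi(x)|\le\eta|x|^7\qquad\text{on }[-1,1]^n.\tag{7}$$

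Take

$$W=\begin{pmatrix}0&W_2\\W_1&0\end{pmatrix}.$$

Writing the state of this network as $(x_t,h_t)$, we have $x_{t+2}=\Phi(x_t)$ and $h_{t+1}=\tanh(W_1x_t)$. It thus suffices to study $\Phi$. Larger sizes are obtained by adding disconnected neurons.

#### A.3.2 The stable case

Assume that $Q$ has no integer zero, so $\nu(v)=0$. Define

$$E(x)=\max\Big\{|y|^2+\tfrac12\nu(md),\ |d|^2\Big\}.$$

Then $E(\lambda x)=\lambda^2E(x)$ and

$$\tfrac12|x|^2\le E(x)\le2|x|^2,\qquad \nu(md)\le|y||d|\le E(x).$$

Also $|E(x)-E(x')|\le C(|x|+|x'|)|x-x'|$.

Fix $x$ in the cube, and put

$$t=\varepsilon|x|^2,\qquad a=t|y|^2,\qquad \Lambda=tmA(\theta),\qquad x^+=x+tH(x).$$

For small $\varepsilon$ we have $a\le1$. Since $|m||\theta|\le|y|^2/2$, we have $t|m||\theta|\le a/2$ and $\|\Lambda\|\le a/2$. From (4), $y^\top H_y=0$, where $H_y$ is the $y$-component of $H$. Hence

$$m^+=m,\qquad|y^+|^2\le|y|^2+Ct^2|x|^6,\qquad d^+=\big((1-a)I+\Lambda\big)d+tmp^2v.$$

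**The first entry of $E$.** The last term of $md^+$ is $tm^2p^2v$, on which $\nu$ vanishes. Moreover,

$$\|(1-a)I+\Lambda-(1-a)e^\Lambda\|\le Ca^2\qquad\text{and}\qquad(1-a)e^{a/2}\le1-a/2.$$

Lemma 4.2 therefore gives

$$\nu(md^+)\le(1-a/2)\,\nu(md)+Ct^2|x|^6.$$

**The second entry of $E$.** Since $|v|\le1/4$,

$$|d^+|\le(1-a/2)|d|+(a/2)(|y|/2).$$

Convexity of the square gives $|d^+|^2\le E(x)-\tfrac38aE(x)$.

Combining the two entries,

$$E(x^+)\le E(x)-\tfrac14\varepsilon|x|^2|y|^2\nu(md)+C\varepsilon^2|x|^{10}.\tag{8}$$

**The scalar factors.** We have $R(x)\le|y|^2\nu(md)/16$, so

$$(1+\varepsilon R)^2\le1+\tfrac18\varepsilon|y|^2\nu(md)+C\varepsilon^2|x|^8.$$

Multiply this by (8) and use $E(x)\le2|x|^2$. The terms of first order in $\varepsilon$ have a nonpositive sum, and hence

$$(1+\varepsilon R)^2E(x^+)\le E(x)+C\varepsilon^2|x|^{10}.\tag{9}$$

Including the damping factor of (5) and the error (7), we obtain

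$$E(\Phi(x))\le E(x)-\tfrac\beta2|x|^8+C\varepsilon^2|x|^{10}+C\eta|x|^8\le E(x)-\tfrac\beta4|x|^8.$$

The last step holds for small $\varepsilon$ and $\eta$, because $|x|^2\le n$.

Thus the origin is globally asymptotically stable for $\Phi$. Along a nonzero orbit indexed by $\mathbb Z$, $E$ would increase by at least a fixed amount at each backward step. This is impossible on the cube, which proves (a).

#### A.3.3 A periodic orbit with positive growth

Assume that $F(\tau^*)>0$. Choose $\zeta\in(0,1)$ and $c_0>0$ such that $F(\lambda\tau^*)\ge c_0$ whenever $|\lambda-1|\le\zeta$. Write $x=m(1,z)$ with $z=(\theta,s,p,q,d)$, reusing the letters for the rescaled coordinates. Setting $m=1$ in (4) gives the flow

$$
\begin{aligned}
&\dot\theta=0,\qquad\dot s=2(p^2-q^2),\qquad\dot p=-2sp,\qquad\dot q=2sq,\\
&\dot d=-\gamma d+A(\theta)d+p^2v,
\end{aligned}\tag{10}
$$

where $\gamma=1+|\theta|^2+s^2+p^2+q^2$. This flow conserves

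$$\mathcal I(z)=(\theta,\ s^2+p^2+q^2,\ pq).$$

Define the growth rate

$$\varrho(z)=\frac{q^2f^\top d}{16(1+|z|^2)}.$$

We construct a periodic solution of (10) on which $\varrho$ has positive mean. In this subsection, constants may depend on $\tau^*$, $\zeta$ and $c_0$, but not on the parameter $\delta$ below.

**The clock.** Consider the curve $s^2+p^2+q^2=1$, $pq=\delta$, with $p,q>0$ and $\delta$ small. Write $p=\sqrt\delta\,e^\varphi$ and $q=\sqrt\delta\,e^{-\varphi}$, and define $\varphi_*>0$ by $2\delta\cosh2\varphi_*=1$. Then

$$\dot\varphi=-2s,\qquad s^2=1-\frac{\cosh2\varphi}{\cosh2\varphi_*}.$$

The curve contains no equilibrium, so it is a periodic orbit. Start it at $\varphi=\varphi_*$ and call its period $2T$. By symmetry, $p$ is an even function of time and $q(t)=p(t+T)$.

For $\varphi_*\ge1$, convexity of $\log\cosh$ gives

$$1-e^{-(\varphi_*-|\varphi|)}\le s^2\le1.$$

The function $(1-e^{-r})^{-1/2}-1$ is integrable on $(0,\infty)$. Hence the time needed to descend from $\varphi_*$ to $\varphi$ is $(\varphi_*-\varphi)/2+O(1)$. In particular, $T=\varphi_*+O(1)$, which tends to infinity as $\delta\to0$.

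Since $\log p=\varphi-\varphi_*+O(1)$, it follows that, up to absolute constant factors,

$$p(t)^2\asymp e^{-4\langle t\rangle},\qquad q(t)^2\asymp e^{-4\langle t-T\rangle},\qquad\text{where }\langle t\rangle=\operatorname{dist}(t,2T\mathbb Z).\tag{11}$$

**The memory.** Take $\theta=\tau^*/T$. For large $T$ we have $|\theta|\le1$, so $\gamma\in[2,3]$ and $\gamma-|\theta|\ge1$. The equation for $d$ has the periodic solution

$$\bar d(t)=\int_0^\infty e^{-\gamma r}e^{rA(\theta)}v\;p(t-r)^2\,dr,\qquad|\bar d(t)|\le\tfrac14.$$

Every other solution approaches it at rate $e^{-t}$. Along this periodic solution, $w(t)=1/(1+|z(t)|^2)$ lies in $[1/4,1/2]$, and

$$16\int_0^{2T}\varrho\,dt=\int_0^\infty e^{-\gamma r}F(r\tau^*/T)\,G(r)\,dr,\qquad G(r)=\int_0^{2T}w(t)\,q(t)^2p(t-r)^2\,dt.$$

By (11) and the triangle inequality for $\langle\cdot\rangle$,

$$0\le G(r)\le CTe^{-4\langle r-T\rangle}.$$

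Also $G(r)\ge c>0$ for $|r-T|\le1$. Using $|F(r\theta)|\le e^{r|\theta|}$, we split the integral into three ranges.

- For $|r-T|\le\zeta T$, the integrand is nonnegative. This range contributes at least $c'e^{-\gamma T}$ for some $c'>0$.
- For $r<(1-\zeta)T$, we have $e^{-\gamma r-4(T-r)}\le e^{-\gamma T-\zeta T}$, because $\gamma\le3$. The contribution has absolute value at most $CT^2e^{-\gamma T-\zeta T}$.
- For $r>(1+\zeta)T$, the contribution has absolute value at most $CTe^{-(\gamma-|\theta|)(1+\zeta)T}\le C'Te^{-\gamma T-\zeta T}$.

For large $T$ the first range dominates. Fix such a $T$. Then $\varrho$ has positive mean on the periodic solution.

#### A.3.4 The unstable case

Constants may now depend on everything fixed so far. Let $\mathcal I_*=(\tau^*/T,1,\delta)$, and for $\kappa\ge0$ define the compact set

$$\mathcal K_\kappa=\{z:\ |\mathcal I(z)-\mathcal I_*|\le\kappa,\ |d|\le1\}.$$

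Consider a solution of (10) that starts in $\mathcal K_0$. Its clock is a time shift of the one above, up to the change $(p,q)\mapsto(-p,-q)$, which affects neither $d$ nor $\varrho$. Its memory converges exponentially to the corresponding shift of $\bar d$.

Hence there is a time $T_1$ such that $\int_0^{T_1}\varrho\,dt\ge3$ and $|d(T_1)|\le1/2$ for all starting points in $\mathcal K_0$. By continuity and compactness, there is $\kappa>0$ such that

$$\int_0^{T_1}\varrho\,dt\ge2\quad\text{and}\quad|d(T_1)|\le\tfrac34\qquad\text{for all starting points in }\mathcal K_\kappa.\tag{12}$$

We now compare $\Phi$ with this flow. Write (10) as $\dot z=\tilde H(z)$. Let $x=m(1,z)$ with $m>0$ small and $z$ in a bounded set, and put $h=\varepsilon m^4(1+|z|^2)$. By (5) and (7), the point $\Phi(x)=m'(1,z')$ satisfies

$$z'=z+h\tilde H(z)+O(hm^2),\qquad\log m'=\log m+h\varrho(z)+O(hm^2).\tag{13}$$

This is a perturbed Euler scheme for the pair $(z,\log m)$.

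Define a *round* as follows. Start from $z\in\mathcal K_\kappa$ and $m=\mu$, and iterate until the step sizes $h$ first sum to at least $T_1$. For small $\mu$, the Gronwall estimate for Euler's method applies to (13). It shows that $z$ stays bounded, that $m$ stays within a constant factor of $\mu$, and that the error in $(z,\log m)$ is $O(\mu^2)$. In particular, the round ends after finitely many steps.

By (12), there are therefore $\mu_0>0$ and $C_1$ such that every round with $\mu\le\mu_0$ ends with

$$m\ge e\mu,\qquad|d|\le1,\qquad|\mathcal I(z_{\rm end})-\mathcal I(z_{\rm start})|\le C_1\mu^2.$$

Decrease $\mu_0$ so that $2C_1\mu_0^2\le\kappa$. Start from $z\in\mathcal K_0$ with any $m\in(0,\mu_0]$. The starting amplitudes of successive rounds grow by a factor of at least $e$. As long as they are at most $\mu_0$, the total change of $\mathcal I$ is at most

$$C_1\mu_0^2\sum_{j\ge0}e^{-2j}\le\kappa.$$

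So each of these rounds starts in $\mathcal K_\kappa$, and eventually $m>\mu_0$.

Orbits that start arbitrarily close to the origin thus leave the ball of radius $\mu_0$. The origin is not Lyapunov stable, and Lemma 3.2 shows that the ESP fails. This proves (b). ∎

## B Missing Proofs for Section 5

### B.1 Proof of Lemma 5.1

Define the extremal norm

$$\|x\|_*=\sup_{t\ge0}\ \sup_{D_i\in\mathcal D}\|D_tW\cdots D_1Wx\|_\infty.$$

It satisfies $\|x\|_\infty\le\|x\|_*\le B\|x\|_\infty$ and $\|DWx\|_*\le\|x\|_*$ for all $D\in\mathcal D$.

The increment $\tanh(a+r)-\tanh a$ has the sign of $r$. Its absolute value is at most $\psi(|r|)$, where $\psi(r)=2\tanh(r/2)$.

Fix $\theta\in(0,1]$ and put $\kappa=\theta^2/20$. The inequality $\tanh s\le s-s^3/5$ on $[0,1]$ gives $\psi(\theta)\le(1-\kappa)\theta$. By concavity, $\psi(r)\le(1-\kappa)r$ for $r\ge\theta$. Together with $\psi(r)\le r$, this gives

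$$\psi(r)\le(1-\kappa)r+\kappa\theta\qquad\text{for all }r\ge0.$$

Consequently, the difference $\Delta_t=x_t-x'_t$ satisfies

$$\Delta_{t+1}=(1-\kappa)DW\Delta_t+\kappa e$$

for some $D\in\mathcal D$ and some $e$ with $\|e\|_\infty\le\theta$.

Let $\rho_t=\|\Delta_t\|_*$, so that $\rho_t\le2B$. We may assume $\rho_t>0$. Choosing $\theta=\rho_t/(2B)$ yields

$$\rho_{t+1}\le(1-\kappa)\rho_t+\kappa B\theta=\rho_t\Big(1-\frac{\rho_t^2}{160B^2}\Big).$$

Thus $\rho_{t+1}^{-2}\ge\rho_t^{-2}+1/(80B^2)$, and $\rho_t\le9B/\sqrt t$. Letting the starting time tend to $-\infty$ proves the ESP. ∎

### B.2 Proof of Lemma 5.2

For $M_+$, set the slopes of $s_-$ and $q$ to zero and all other slopes to one. The cycle then maps $x$ to $P_+(x+Jx)=M_+x$. For $M_-$, set the slopes of $s_+$ and $p$ to zero instead. This proves part 1.

For part 2, let $\operatorname{abs}(x)$ denote the coordinatewise absolute value. Vector inequalities and maxima below are also coordinatewise. Define

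$$\|x\|_M=\sup_M\ \mathbf 1^\top M\operatorname{abs}(x),$$

where $M$ ranges over all products of $M_\pm$, including the identity. This is a finite norm. It is monotone in $\operatorname{abs}(x)$, and $\|M_\pm\operatorname{abs}(x)\|_M\le\|x\|_M$. We claim that

$$\|D_3L_3D_2L_2D_1L_1x\|_M\le\|x\|_M\qquad\text{for all }D_i\in\mathcal D.\tag{14}$$

By monotonicity we may omit $D_3$. Put $\mu=\|x\|_1$. After $D_1$ we have $\operatorname{abs}(\tilde x)\le\operatorname{abs}(x)$ and $s\in[-\mu,\mu]$. With $\tilde x$ and $D_2$ fixed, the output is affine in $s$. By convexity of the norm, it suffices to treat $s=\pm\mu$.

For these values, one of $p,q$ is nonnegative and the other is nonpositive. Since $P_\pm$ have positive entries,

$$\operatorname{abs}(P_+p+P_-q)\le\max\{P_\sigma(\mu\mathbf 1+\xi),\ P_{-\sigma}(\mu\mathbf 1-\xi)\}$$

for some sign $\sigma$ and some $\xi\in\{\tilde x,-\tilde x\}$. Replacing $(\sigma,\xi)$ by $(-\sigma,-\xi)$ leaves the right side unchanged, so we may assume $\mathbf 1^\top\xi\ge0$.

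The first vector is at most $P_\sigma(\mu\mathbf 1+\operatorname{abs}(x))=M_\sigma\operatorname{abs}(x)$. For the second, we use $\mu\mathbf 1-\xi\ge0$ and the value of $\eta$:

$$P_{-\sigma}(\mu\mathbf 1-\xi)\le(1+\eta)cn\mu\,\mathbf 1=(1-\eta)c(n+1)\mu\,\mathbf 1\le M_\sigma\operatorname{abs}(x).$$

This proves (14).

Each block of a product of matrices $DW$ consists of full cycles as in (14), with at most two extra steps at each end. The products are therefore bounded. ∎

### B.3 Proof of Theorem 5.3

We allow the automaton to have any dimension $k_0$ and real entries. The construction preserves rationality.

**Delimiting words.** Put $k=2k_0+4$. Write vectors in $\mathbb R^k$ as $(a_0,a_1,a_2,g,g',e)$ with $g,g'\in\mathbb R^{k_0}$, and define

$$
\begin{aligned}
G_-(a_0,a_1,a_2,g,g',e)&=(0,\ a_0,\ a_1,\ 0,\ g,\ f_0^\top g'),\\
G_+(a_0,a_1,a_2,g,g',e)&=(0,\ 0,\ 0,\ a_2v_0+B_0g+B_1g',\ 0,\ 0).
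\end{aligned}
$$

Let $v$ and $f$ be the first and last standard basis vectors. For a word $\sigma=\sigma_1\cdots\sigma_j$ over $\{+,-\}$, put $c(\sigma)=f^\top G_{\sigma_j}\cdots G_{\sigma_1}v$.

Encode the letter $0$ as ${+}$ and the letter $1$ as ${-}{+}$. Following the coordinates shows that

$$c\big({-}{-}{+}\operatorname{code}(w)\,{-}{-}\big)=b(w),$$

and that $c$ vanishes on all other words. In case (a), therefore, $c\le0$ everywhere.

In case (b), choose $w^*$ with $b(w^*)>0$. Repeat the word ${-}{-}{+}\operatorname{code}(w^*)$ forever, and let $\lambda\ge3$ be its length. The pair ${-}{-}$ occurs only at the start of a period. So the only factor on which $c$ is nonzero is one period followed by ${-}{-}$, and its value is $b(w^*)$.

**Positive matrices.** Put $n=k+1$. Write $x\in\mathbb R^n$ uniquely as $x=m\mathbf 1+(z,-\mathbf 1^\top z)$, with $m\in\mathbb R$ and $z\in\mathbb R^k$. Then $\mathbf 1^\top x=nm$. In these coordinates define

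$$M_\pm(m,z)=\big(m+\varepsilon f^\top z,\ \varepsilon G_\pm(z+mv)\big),\qquad P_\pm=M_\pm(I+J)^{-1}.$$

At $\varepsilon=0$ we have $M_\pm=J/n$ and $P_\pm=J/(n(n+1))$. By repeated halving, find $\varepsilon>0$ for which Lemma 5.2 applies with constant $1/(n(n+1))$. Then $M_\pm$ have positive entries.

Let $W$ be given by (6). Its size is $4n+2=8k_0+22$, which equals $182$ for $k_0=20$. The nonzero eigenvalues of $W^3$ are those of $L_3L_2L_1=P_++P_-$. This positive matrix has row sums at most $4/(2n+1)$, which is below $1/8$ for $n=45$. So $W$ has spectral radius below $1/2$.

Start from $x_0=\mathbf 1$ and set $x_{t+1}=M_{\sigma_t}x_t$. Positivity gives $m_t>0$, and unrolling the recursion for $z$ gives

$$m_{t+1}=m_t+\sum_{j=0}^{t-1}\varepsilon^{t-j+1}\,c(\sigma_j\cdots\sigma_{t-1})\,m_j.\tag{15}$$

**Case (a).** By (15), $m_t\le1$ along every word. Every product $M$ of $M_\pm$ is therefore a nonnegative matrix with $\mathbf 1^\top M\mathbf 1\le n$. Lemmas 5.2 and 5.1 give the conclusion.

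**Case (b).** Along the periodic word, all terms of (15) are nonnegative, so $m_t$ is nondecreasing. Taking $j=i\lambda$ and $t=j+\lambda+2$ gives

$$m_{(i+2)\lambda}\ge\big(1+\varepsilon^{\lambda+3}b(w^*)\big)\,m_{i\lambda}.$$

The product of the $M_{\sigma_t}$ over one period thus has spectral radius above one. By Lemma 5.2, so does a product of $3\lambda$ matrices $D_tW$ with $0/1$ slopes. By continuity, this remains true when the zero slopes are replaced by a small positive number.

Extend $D_t$ periodically, and choose periodic $\alpha_t\in\mathbb R^N$ with $\operatorname{diag}(\tanh'(\alpha_t))=D_t$. Set

$$\bar x_{t+1}=\tanh\alpha_t,\qquad u_t=\alpha_t-W\bar x_t.$$

Then $\bar x$ is a periodic solution of (1) in the interior of $X$, and its Jacobian over one period has spectral radius above one. By the principle of linearized instability, it is not Lyapunov stable. Lemma 3.2 completes the proof. Larger sizes are again obtained by adding disconnected neurons. ∎

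### B.4 Proof of Corollary 5.4

**Part 1.** Equation (2) holds for any such activation. In case (a) of Theorem 5.3, it gives a uniform Lipschitz constant. In case (b), choose the coordinates of $\alpha_t$ at points where the derivative approximates the required $0/1$ slopes. The Jacobian along the resulting periodic solution grows exponentially.

**Part 2.** For real $\theta$, take $k_0=3$, $B_1=0$, and

$$B_0=\begin{pmatrix}1&0&0\\1&1&0\\1&2&1\end{pmatrix},\qquad v_0=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad f_0=\frac1{1+\theta^2}\begin{pmatrix}1/16-\theta^2\\2\theta\\-1\end{pmatrix}.$$

Then $B_0^jv_0=(1,j,j^2)^\top$. Hence $b(0^j)$ has the sign of $1/16-(j-\theta)^2$, and $b$ vanishes on all other words.

The data are bounded in $\theta$, so one $\varepsilon$ works for every $\theta$. Appendix B.3 then gives a $46\times46$ matrix $W(\theta)$ whose entries are rational functions of $\theta$. It has the ESP for all inputs exactly when $|\theta-j|\ge1/4$ for every integer $j\ge0$.

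This set of $\theta$ has infinitely many connected components. By the theorem of Wilkie (1996), every subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals. So no formula of the stated kind exists.

**Part 3.** In Theorems 3.3 and 3.4, the instances that have a solution are recursively enumerable. Since both problems are undecidable, the instances without a solution are not. By Theorems 4.3 and 5.3, neither set of rational matrices is recursively enumerable. A sound program that missed only finitely many members would contradict this. ∎

## C Some Auxiliary Lemmas for the Proofs

**Lemma C.1.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be an odd polynomial map with rational coefficients. Let $\rho<1$ and $\eta>0$ be rational, and suppose $\|\Psi(x)\|_\infty\le\rho$ on $[-1,1]^n$. One can compute rational matrices $W_1,W_2$ such that*

$$|\tanh(W_2\tanh(W_1x))-\Psi(x)|\le\eta|x|^7\qquad\text{on }[-1,1]^n.$$

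*Their size depends only on $n$, $\rho$, $\eta$ and bounds on the degree and coefficients of $\Psi$.*

*Proof.* Since $\tanh$ is 1-Lipschitz, it suffices to approximate $\operatorname{artanh}\Psi(x)$ by $W_2\tanh(W_1x)$ within $\eta|x|^7$.

Truncate the series of $\operatorname{artanh}z$ after degree $2K+1$, where $K\ge2$. For $|z|\le\rho$, the error is at most $\rho^{2K-4}|z|^7/(1-\rho^2)$. We also have $|\Psi(x)|\le C|x|$ on the cube. For large $K$, this gives an odd rational polynomial map $\Pi$ with

$$|\Pi(x)-\operatorname{artanh}\Psi(x)|\le\eta|x|^7/2.$$

By polarization, each coordinate of $\Pi$ is a rational combination of powers $(l^\top x)^j$ with $j$ odd. The vectors $l$ range over a finite set of integer vectors that depends only on $n$ and the degree. Choose $L\ge3$ so that $2L-1$ is at least that degree.

All odd Taylor coefficients of $\tanh$ are nonzero rationals, and the matrix $(i^{2r-1})_{1\le i,r\le L}$ is invertible. So for each odd $j\le2L-1$ there are rationals $c_i$ such that $\sum_{i=1}^Lc_i\tanh(is)$ agrees with $s^j$ through order $2L$. Every derivative of $\tanh$ is bounded, so Taylor's theorem gives

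$$\Big|\delta^{-j}\sum_{i=1}^Lc_i\tanh(i\delta s)-s^j\Big|\le C\delta^2|s|^{2L+1}\qquad(0<\delta\le1,\ s\in\mathbb R),$$

with $C$ computable.

Take the rows of $W_1$ to be the vectors $i\delta\,l^\top$, and collect the coefficients in $W_2$. Since $2L+1\ge7$, a small rational $\delta$ makes the remaining error at most $\eta|x|^7/2$ on the cube. ∎

*Proof of Lemma 3.2.* Let $\Theta:X\to X$ be the map over one common period, and let $\bar x$ be its unstable fixed point. There are $r>0$, points $x^{(j)}\to\bar x$ and times $n_j$ with

$$|\Theta^{n_j}(x^{(j)})-\bar x|\ge r.$$

Continuity forces $n_j\to\infty$. By compactness and a diagonal argument, along a subsequence the points $\Theta^{n_j-i}(x^{(j)})$ converge for every $i\ge0$. The limits form a backward orbit of $\Theta$ that ends at distance at least $r$ from $\bar x$. Extending it forward and filling in the intermediate times gives a second solution on $\mathbb Z$. ∎
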